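\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{{\rm E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator*{\med}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Large Dimensional Shrinkage Estimation with Outliers: Hidden Spectra and a Statistical--Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
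This article studies the estimation of an $N\times N$ scatter matrix from $n\asymp N$ elliptical samples, some of which are outliers fixed before the others are drawn. We prove that an arbitrarily small fraction of such outliers can conceal a whole cluster of population eigenvalues, whose size is proportional to $N$. No polynomial of degree $N^{1/9}$ separates the contaminated sample from a clean Gaussian sample whose population has no such cluster, although an exhaustive search does. We then apply this result to optimal shrinkage. For any fraction of outliers below one half, the Frobenius loss of the best weighted linear shrinkage estimator is attained in polynomial time, and that of the nonlinear shrinkage oracle of the clean data is attained in exponential time. However, any estimator that attains the latter also solves the above testing problem. Under the low-degree hypothesis, linear shrinkage can thus be made fully robust by an efficient algorithm, while nonlinear shrinkage cannot.
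\end{abstract}

\end{frontmatter}

\section{Introduction}

Portfolio managers, radar engineers and geneticists share a statistical difficulty: they need the covariance matrix $C_N$ of an $N$-dimensional population and have only a comparable number $n$ of observations. For clean data, random matrix theory describes what can be done. The matrix $C_N$ cannot be estimated consistently, but its eigenvalue distribution can \citep{ELK08,KON17}. The sample covariance matrix is improved by shrinking it linearly toward the identity \citep{LED04}. It is improved further by a nonlinear transformation of its eigenvalues, the best of which was identified in \citep{LED11} and can be estimated from the data \citep{LAM16,LED20}. All these methods run in polynomial time.

Real samples also contain outliers. This motivated the regularized versions of the M-estimator of \citet{TYL87} proposed in \citep{ABR07,PAS14} and \citep{CHE11}. \citet{COU14} showed that, on clean elliptical data, both are asymptotically equivalent to linear shrinkage, and determined their optimal tuning. Their aim was an estimator that is optimal in Frobenius norm and also resists outliers, and they left the contaminated case open. Large dimensional M-estimators with outliers were later analyzed in \citep{MOR15,AUG18}. These works describe particular estimators and not the best achievable performance. On the other hand, minimax theory \citep{CHE18} gives rates up to constants, whereas the whole benefit of shrinkage lies in the constant. The efficient algorithms with dimension-free Frobenius error \citep{DIA16,NOV25} use about $N^2$ samples.

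Outliers are known to cause computational obstructions \citep{DIA17,DIA25}. To our knowledge, however, the existing lower bounds for covariance estimation hide the signal in one direction, or in a subspace of vanishing relative dimension. A bounded perturbation of this kind changes neither the limiting spectrum nor the normalized Frobenius loss. These bounds thus leave open the possibility that all the above random matrix methods have efficient robust versions with no loss of accuracy.

This article gives rigorous evidence that they do not. We work in the model of \citep{MOR15}, in which the outliers are arbitrary but do not depend on the legitimate samples. The results are the following:
\begin{itemize}
\item any positive fraction of outliers can disguise a Gaussian population as another one with a different limiting spectrum, against all polynomial tests of degree up to $N^{1/9}$ (Theorem~\ref{th:main}). In particular, a positive proportion of nearly zero eigenvalues can be hidden (Corollary~\ref{cor:bulk});
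\item for any fraction of outliers below $1/2$, a polynomial time estimator matches the best weighted linear shrinkage estimator, and hence the optimal loss of \citep{COU14} for the clean subsample (Proposition~\ref{prop:lin}). An exponential time estimator matches the nonlinear shrinkage oracle of that subsample (Proposition~\ref{prop:nl});
\item matching the nonlinear oracle is at least as hard as seeing through the disguise (Theorem~\ref{th:gap}).
\end{itemize}
All these statements are proved unconditionally. Reading them as lower bounds for \emph{every} polynomial time algorithm requires the hypothesis that low-degree polynomials are as powerful as efficient tests for the problem at hand \citep{HOP18,KUN22}. This hypothesis is standard for high dimensional problems with Gaussian noise. It is not a theorem, and some general formulations of it are false \citep{BUH25}.

Section~\ref{sec:results} states the results on hidden spectra and Section~\ref{sec:shrink} those on shrinkage. Section~\ref{sec:conclusion} discusses their scope. The proofs are gathered in Section~\ref{sec:proofs}.

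{\it General notations:} For Hermitian $N\times N$ matrices, $\langle A,B\rangle=\frac1N\tr AB$, $\|A\|_N^2=\langle A,A\rangle$, and $\|A\|$ is the spectral norm. The circular complex Gaussian law with covariance $C$ is $\mathcal{CN}(0,C)$. The free cumulants of a measure $\nu$ are $\kappa_k(\nu)$ \citep{NIC06}, and $\Cat_k\le4^k$ are the Catalan numbers. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{Main results}
\label{sec:results}

The observations are the columns of $X=[x_1,\ldots,x_n]\in\CC^{N\times n}$.

\begin{assumption}[Growth rate]
\label{ass:c}
As $N\to\infty$, $N/n\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Contaminated population model]
\label{ass:x}
For some fixed $\varepsilon<1/2$, there is an unknown set $G\subset\{1,\ldots,n\}$ with $|G|\ge(1-\varepsilon)n$ such that
\begin{enumerate}[label=\alph*.]
\item for $i\in G$, $x_i=\sqrt{\tau_i}z_i$, where the $z_i$ are independent $\mathcal{CN}(0,C_N)$ and the $\tau_i>0$ are arbitrary and may depend on the $z_i$;
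\item $\frac1N\tr C_N=1$ and $\limsup_N\|C_N\|<\infty$;
\item the outliers $x_i$, $i\notin G$, are arbitrary nonzero deterministic vectors.
\end{enumerate}
\end{assumption}

Item a.\ covers all centered elliptical laws with no atom at zero. The outliers may be chosen with knowledge of $C_N$. By conditioning, $C_N$, $G$ and the outliers may also be random, provided the $z_i$ are independent $\mathcal{CN}(0,C_N)$ given them.

For a centered compactly supported probability measure $\nu$, let $\cU(\nu)$ be the law of $U\Lambda U^*$. Here $U$ is Haar unitary, and $\Lambda$ is the diagonal matrix of the quantiles of $\nu$ of orders $(j-\frac12)/N$, shifted by $O(1/N)$ so as to have trace zero.

\begin{theorem}[Camouflage]
\label{th:main}
Let Assumption~\ref{ass:c} hold. Fix $b\in(0,1)$ and a compact interval $\mathcal I\subset(-1,\frac b{1-b})$. There exist $K,v_0>0$ with the following property. Let $v\in(0,v_0]$, and let $\nu_0$ be any probability measure on $\mathcal I$ whose first four moments are $0,v,0,2v^2$. Let $\nu_1$ be the centered semicircle law of variance $v$, and let $A_0\sim\cU(\nu_0)$, $A_1\sim\cU(\nu_1)$ be independent. Then, for all large $N$, there are two laws $\QQ$ and $\PP$ such that
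\begin{enumerate}[label=\alph*.]
\item under $\QQ$, $C_N=I_N+\sqrt2A_1$, and given $C_N$ all the $x_i$ are independent $\mathcal{CN}(0,C_N)$;
\item under $\PP$, $C_N=I_N+A_0+A_1$, and each index is independently declared an outlier with probability $b$. Given $C_N$, the labels and the outlying vectors, the other $x_i$ are independent $\mathcal{CN}(0,C_N)$;
\item every polynomial $f$ of degree at most $N^{1/9}$ in the entries of $X$ and their conjugates satisfies
\begin{align}
\label{eq:lowdeg}
\left|\EE_\PP f-\EE_\QQ f\right|\le K\sqrt{v\,\Var_\QQ f}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

Thus no low-degree statistic is moved by more than a small fraction of its standard deviation. Multiplying all samples by a fixed matrix preserves degrees, so the same phenomenon occurs around any covariance matrix and not only around $I_N$. Since only four moments of $\nu_0$ are prescribed, the two populations can differ qualitatively.

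\begin{corollary}[Hidden cluster of eigenvalues]
\label{cor:bulk}
Let $t_0\in(0,\frac1{1-b})$ with $t_0\ne1$. For all small $v$, the measure $\nu_0$ can be chosen so that the following holds for large $N$, with $r=(1+O(\sqrt v))\,v^2/(t_0-1)^4$ independent of $N$.
\begin{enumerate}[label=\alph*.]
\item Under $\PP$, $C_N$ has $rN+O(1)$ eigenvalues within $4\sqrt v$ of $t_0$. Its other eigenvalues, and all its eigenvalues under $\QQ$, are within $4\sqrt v$ of $1$.
\item Every polynomial estimator of $\frac1N\tr C_N^5$ of degree at most $N^{1/9}$ has root mean square error at least $|t_0-1|v^2/4$ under $\PP$ or under $\QQ$.
\item An exhaustive search over subsamples distinguishes $\PP$ from $\QQ$ with vanishing error probability.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:proof_cor}.
\end{proof}

Let us explain the construction. It is easy to remove $A_0$ from the average covariance, by giving the outliers a covariance $C_N'$ that contains $A_0$ with a negative coefficient. This is how a single direction is usually hidden. But if the outliers are independent, the mean of the array $\frac1N|x_i^*x_j|^2$, $i\ne j$, has a two-by-two block structure with contrast $\|C_N-C_N'\|_N^2$. At proportional rank this contrast is of order one, and it betrays the labels. We cancel it by making the outliers slightly \emph{more orthogonal} to one another than independent vectors can be. Doing so creates infinitely many new correlations along the cycles of the Gram matrix. These are cancelled in turn, using the failure of Cram\'er's theorem in free probability \citep{BER95}. Every remaining leading order term carries at least five centered labels, and is too weak to be detected at low degree.

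Cycle statistics were used for spectrum estimation in \citep{KON17}. The study of low-degree polynomials in invariant ensembles through free probability is developed in \citep{KUN24,SEM24}, for problems without outliers.

\section{Application to optimal shrinkage}
\label{sec:shrink}

As in \citep{COU14}, the loss of a Hermitian estimator $M$ is $D_N(M)=\|M-C_N\|_N^2$. Write $u_i=x_i/\|x_i\|$, and let $S_N=\frac1{|G|}\sum_{i\in G}z_iz_i^*$ be the unobservable sample covariance matrix of the clean Gaussian data. We compare estimators with two oracles, both of which know $G$ and $C_N$:
\begin{align*}
D_N^{\rm lin}&=\inf\Big\{D_N\Big(\rho I_N+\sum_{i=1}^nw_iu_iu_i^*\Big):\ \rho,w_1,\ldots,w_n\ge0\Big\},\\
D_N^{\rm nl}&=\inf\Big\{D_N\big(\phi(S_N)\big):\ \phi:\RR\to\RR\text{ is $N^{1/5}$-Lipschitz}\Big\}.
\end{align*}
The first class contains the Abramovich--Pascal and Chen estimators, for every shrinkage parameter and computed on any subsample. Suppose that $N/|G|\to y$ and $\|C_N\|_N^2\to M_2$. Equal weights on $G$ then give
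\begin{align*}
D_N^{\rm lin}\le\frac{y(M_2-1)}{y+M_2-1}+o_P(1),
\end{align*}
which is the optimal loss $D^\star$ of \citep{COU14} for the clean subsample. The second oracle is asymptotically at least as good as the optimal nonlinear shrinkage of \citep{LED11}, since their shrinkage function can be approximated in mean square by Lipschitz functions.

\begin{proposition}[Optimal weights in polynomial time]
\label{prop:lin}
There is a randomized polynomial time estimator $\hat C_N$ such that, under Assumptions~\ref{ass:c} and \ref{ass:x}, $D_N(\hat C_N)\le D_N^{\rm lin}+o_P(1)$.
\end{proposition}

\begin{proposition}[Nonlinear oracle in exponential time]
\label{prop:nl}
There is a randomized estimator $\check C_N$, computable in time $e^{O(n\log n)}$, such that, under Assumptions~\ref{ass:c} and \ref{ass:x}, $D_N(\check C_N)\le D_N^{\rm nl}+o_P(1)$.
\end{proposition}
\begin{proof}
Both estimators are constructed in Section~\ref{sec:proof_props}.
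\end{proof}

Neither estimator needs to know $\varepsilon$ or a bound on $\|C_N\|$. They combine classical devices: sample splitting \citep{LAM16}, validation by medians, and enumeration of the labels of a logarithmic subsample \citep{ARO99}. Fixed outliers therefore cost statistically no more than missing observations. The next result shows that the exhaustive search in Proposition~\ref{prop:nl} reflects a real obstacle.

\begin{theorem}[Statistical--computational gap]
\label{th:gap}
Let Assumption~\ref{ass:c} hold with $c<1$, and let $\varepsilon\in(0,1/2)$. There exist $\Delta>0$ and laws $\PP,\QQ$ as in Theorem~\ref{th:main}, with $b<\varepsilon$ and $\|C_N\|\le2$, such that
\begin{enumerate}[label=\alph*.]
\item any estimator $\hat C$ with $D_N(\hat C)\le D_N^{\rm nl}+\Delta$ w.h.p.\ under $\PP$ yields a test that distinguishes $\PP$ from $\QQ$ with vanishing error probability. The test uses $\lceil\sqrt n\rceil$ more samples, one call to $\hat C$, and polynomial additional time;
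\item suppose that the entries of $\hat C$ are polynomials of degree at most $N^{1/10}$, and that $\|\hat C\|_N^2$ and $\langle C_N,\hat C\rangle$ converge to constants in $L^4$ under the clean law $\QQ$. Then
\begin{align*}
\liminf_N\ \EE_\PP\big[D_N(\hat C)-D_N^{\rm nl}\big]\ge\Delta .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof_gap}.
\end{proof}

The convergence condition in b.\ is the usual self-averaging property of random matrix estimators, and it is only required on clean data. By a.\ and \eqref{eq:lowdeg}, under the low-degree hypothesis no polynomial time estimator has the property of Proposition~\ref{prop:nl}, however small $\varepsilon$ is. This conclusion extends to $c\ge1$ by padding the samples with zero coordinates and rescaling.

\section{Concluding remarks}
\label{sec:conclusion}

The hope expressed in \citep{COU14} was that suitable weights on the samples would reconcile optimal shrinkage with robustness. For linear shrinkage this is correct, and the best weights can be matched efficiently. For nonlinear shrinkage and for the population spectrum, we have found an obstacle of a computational nature, already at first order in $N$. It is caused by outliers that never see the legitimate samples, so it persists against the stronger adversaries of algorithmic robust statistics.

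The results have limits. The constants $r$ and $\Delta$ do not depend on $N$, but they are small and were not optimized. The proof is written for complex data. Finally, it uses four matching moments, and we have not shown that the third and fourth spectral moments can be estimated efficiently in the presence of outliers. It would be interesting to know whether four is the exact threshold.

\section{Proofs}
\label{sec:proofs}

We prove Theorem~\ref{th:main}, Corollary~\ref{cor:bulk}, the two propositions and Theorem~\ref{th:gap}, in this order. The letter $K$ denotes constants that may change from line to line and never depend on $N$ or $v$. Throughout, $v$ is small and fixed, and $N$ is then taken large.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof_main}

\subsubsection{Construction of the outliers}

We use the following theorem of \citet{BER95}. There is $\delta>0$ such that every function that is analytic on $\{|z|<2\}$, real on the real axis, and within $\delta$ of $z$ on that disc, is the R-transform $\sum_k\kappa_kz^{k-1}$ of a compactly supported probability measure. As $J\to\infty$,
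\begin{align*}
z+\sum_{k\ge3}(-1)^k\Cat_{k-1}2^{k/2}J^{1-k/2}z^{k-1}\longrightarrow z
\end{align*}
uniformly on the disc. Fix an integer $J>\max\{1,1/c\}$ for which this series is an R-transform, and put
\begin{align*}
\beta=2v/b^2,\qquad\theta=\sqrt{2\beta J}.
\end{align*}
Dilating the corresponding measure by $\sqrt\beta$ gives a centered measure $\nu_2$ on $[-K\sqrt v,K\sqrt v]$ with
\begin{align}
\label{eq:nu2}
\kappa_2(\nu_2)=\beta,\qquad\kappa_k(\nu_2)=(-1)^k\Cat_{k-1}\theta^kJ^{1-k}\quad(k\ge3).
\end{align}

Take the following independent objects: the matrices $A_0$, $A_1$ and $A_2\sim\cU(\nu_2)$; labels $o_1,\ldots,o_n$ with Bernoulli$(b)$ law; standard complex Gaussian vectors $g_1,\ldots,g_n$; and a Haar unitary matrix $U$ of size $JN$. Let $t_1,\ldots,t_n$ be the columns of the upper left $N\times n$ corner of $\sqrt{\theta JN}\,U$. With
\begin{align*}
s_i=1-o_i/b,\qquad q_i=1+o_i/b,
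\end{align*}
define $\PP$ by
\begin{align*}
x_i=\big((1-\theta o_i)I_N+s_iA_0+q_iA_1+o_iA_2\big)^{1/2}g_i+o_it_i .
\end{align*}
By the choice of $\mathcal I$, the matrix $I_N+s_iA_0$ is uniformly positive definite. The other terms under the root have norm $O(\sqrt v)$, so the root exists. If $o_i=0$, then $x_i=C_N^{1/2}g_i$, which proves item b. Note that the $s_i$ are independent and \emph{centered}. Note also that deleting the last columns gives the same model with a smaller $n$. Item a.\ defines $\QQ$, and it remains to prove \eqref{eq:lowdeg}.

\subsubsection{Some preliminaries}

Let $L=\lfloor N^{1/9}\rfloor$. We use formal symmetric functions, with the notation of \citep{MAC95}. A partition $\mu$ has size $|\mu|$ and $\ell(\mu)$ parts, and $|\mu|!/z_\mu$ permutations have cycle type $\mu$. The power sums are $p_\mu=\prod_ip_{\mu_i}$, evaluated on matrices by $p_k(V)=\tr V^k$. Permutations are used as indices through their cycle type. The Hall norm is $\|\sum a_\mu p_\mu\|_{\rm H}^2=\sum z_\mu|a_\mu|^2$, and $[f]_d$ is the part of $f$ of degree $d$.

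We write $f\ll g$ if, up to degree $L$, each coefficient of $f$ in the basis $(p_\mu)$ is bounded in modulus by that of $g$. All error terms will be dominated by
\begin{align*}
\cR(a)=\sum_{\mu\ne\emptyset}N^{-(\ell(\mu)-2)_+/2}\,\frac{a^{|\mu|}}{z_\mu}\,p_\mu .
\end{align*}
Clearly $\cR(a)+\cR(a')\ll\cR(a+a')$.

Let $\Wg_M$ be the Weingarten function of the unitary group of size $M\ge N$. For a real sequence $(m_k)$, let $m_\sigma$ be the product of the $m_k$ over the cycle lengths of $\sigma$, and set, up to degree $L$,
\begin{align}
\label{eq:I}
\mathcal Z=\sum_{d\ge0}\frac1{d!}\sum_{\sigma,\pi\in\mathfrak S_d}M^{\ell(\sigma)}m_\sigma\Wg_M(\sigma^{-1}\pi)\,p_\pi .
\end{align}
By the Weingarten formula \citep{COL03}, for a Haar unitary $U$ of size $M$,
\begin{align}
\EE\, e^{\tr UAU^*V}&=\mathcal Z(V)&&\text{if } m_k=\tfrac1M\tr A^k,\label{eq:hciz}\\
\EE\, e^{\sqrt{\theta M}(\tr\Xi^*U+\tr U^*\Xi)}&=\mathcal Z(\Xi\Xi^*)&&\text{if } m_k=\theta\,1_{\{k=1\}}.\label{eq:bgw}
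\end{align}

\begin{lemma}
\label{lem:sph}
Suppose that $|m_k|\le a^k$ for all $k$, and let $\kappa_k$ be the formal free cumulants of the sequence $(m_k)$. Then, with $K$ absolute,
\begin{align*}
\log\mathcal Z-\sum_{k\ge1}\frac{\kappa_k}kM^{1-k}p_k\ \ll\ \cR(Ka/N).
\end{align*}
\end{lemma}
\begin{proof}
We have $\Wg_M(\rho)=M^{-d}\sum_j(-M)^{-j}W_j(\rho)$, where $W_j(\rho)$ counts the monotone factorizations of $\rho$. These are the products $\rho=(a_1\,b_1)\cdots(a_j\,b_j)$ with $a_i<b_i$ and $b_1\le\cdots\le b_j$. After this is inserted in \eqref{eq:I}, taking the logarithm retains exactly the tuples formed by $\sigma$, $\pi$ and the transpositions that act transitively on $\{1,\ldots,d\}$. For these, $j=\ell(\sigma)+\ell(\pi)-2+2g$ with an integer $g\ge0$. All this is in \citep{GOU14}. Writing $\ell=\ell(\pi)$, such a tuple has weight $\pm M^{2-\ell-2g-d}m_\sigma$.

To count the tuples, let $|\sigma|=d-\ell(\sigma)$, and define integers $h,h'\ge0$ by
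\begin{align*}
|\sigma|+|\sigma^{-1}\pi|=|\pi|+2h,\qquad j=|\sigma^{-1}\pi|+2h'.
\end{align*}
Then $h+h'=\ell-1+g$. Given $\pi$ and $h$, there are at most $4^dd^{3h+1}$ permutations $\sigma$ \citep{MON13}. Moreover, $W_{|\rho|+2h'}(\rho)\le(6d^{7/2})^{h'}W_{|\rho|}(\rho)$ \citep[Theorem~3.1]{COL17}, and $W_{|\rho|}(\rho)\le4^d$ is a product of Catalan numbers. Given $\pi$ and $g$, there are therefore at most $16^dd\,(12d^4)^{\ell-1+g}$ tuples.

When $\ell=1$ and $g=0$, we have $h=h'=0$. Then $\sigma$ runs over the non-crossing partitions, and the signed number of factorizations is their M\"obius function. These terms sum to $\kappa_dM^{1-d}p_d/d$. For large $N$ we have $12d^4\le\sqrt M$ for all $d\le L$. Summing the geometric series in $g$, the remaining coefficient of $p_\mu/z_\mu$ is then at most $24d^5(16a/M)^dM^{-(\ell-2)_+/2}$. This gives the claim.\qed
\end{proof}

Suppose that $A\sim\cU(\nu)$ with $\nu$ supported in $[-a,a]$. The $k$-th normalized moment of $A$ differs from that of $\nu$ by at most $(Ka)^k/N$. By the M\"obius formula the same is true of the free cumulants. Hence \eqref{eq:hciz} and Lemma~\ref{lem:sph} give, for the series $\mathcal Z_\nu(V)=\EE e^{\tr AV}$,
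\begin{align}
\label{eq:Znu}
\log\mathcal Z_\nu-\sum_{k\ge2}\frac{\kappa_k(\nu)}kN^{1-k}p_k\ \ll\ \cR(Ka/N).
\end{align}
The sequence $m_k=\theta1_{\{k=1\}}$ has free cumulants $(-1)^{k-1}\Cat_{k-1}\theta^k$. So the series $\mathcal Z_T$ of \eqref{eq:bgw}, with $M=JN$, satisfies
\begin{align}
\label{eq:ZT}
\log\mathcal Z_T-\sum_{k\ge1}\frac{(-1)^{k-1}\Cat_{k-1}\theta^kJ^{1-k}}kN^{1-k}p_k\ \ll\ \cR(K\sqrt v/N).
\end{align}

Next, let $\Xi=[\xi_1,\ldots,\xi_n]$ be an $N\times n$ matrix of variables. Consider a polynomial $P=\sum_\alpha P_\alpha\Xi^\alpha$, where the multi-index $\alpha$ ranges over the entries of both $\Xi$ and $\bar\Xi$. Its Bargmann norm is given by $\|P\|_{\rm B}^2=\sum_\alpha\alpha!\,|P_\alpha|^2$.

\begin{lemma}
\label{lem:barg}
Let $f$ be a homogeneous symmetric function of degree $d\le\min\{N,n\}$, and let $\delta\ge0$. Let $P$ be the part of $f(\Xi\Xi^*)$ made of the monomials that involve at most $d-\delta$ distinct columns. Then
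\begin{align*}
\|P\|_{\rm B}^2\le(d/n)^\delta(4eNn)^d\,\|f\|_{\rm H}^2 .
\end{align*}
\end{lemma}
\begin{proof}
The Bargmann product of two monomials counts the ways of matching their $\Xi$-factors and their $\bar\Xi$-factors. Therefore
\begin{align*}
\big\langle p_\sigma(\Xi\Xi^*),p_\pi(\Xi\Xi^*)\big\rangle_{\rm B}
&=\sum_{\rho,\rho'\in\mathfrak S_d}n^{\ell(\rho^{-1}\rho')}N^{\ell(\sigma^{-1}\rho^{-1}\pi\rho')}\\
&=\sum_\lambda\chi^\lambda(\sigma)\chi^\lambda(\pi)(N)_\lambda(n)_\lambda .
\end{align*}
The second equality holds because $\sum_\rho n^{\ell(\rho)}\rho$ acts in the irreducible representation $\lambda$ as the scalar $(n)_\lambda=\prod_{(i,j)\in\lambda}(n+j-i)$. The Schur functions are orthonormal for the Hall norm. By the last display they are orthogonal for the Bargmann norm, with squared norms $(N)_\lambda(n)_\lambda$.

Let $a_k$ be the contribution to $\|f(\Xi\Xi^*)\|_{\rm B}^2$ of the monomials that involve exactly a given set of $k$ columns. It depends neither on the set nor on $n$. Applying the above with $d$ columns gives $\sum_k\binom dka_k\le(2N\cdot2d)^d\|f\|_{\rm H}^2$. Finally, $\|P\|_{\rm B}^2=\sum_{k\le d-\delta}\binom nka_k$ and $\binom nk\le(en/d)^k\binom dk$.\qed
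\end{proof}

\begin{lemma}
\label{lem:hall}
If $a$ is below a small absolute constant, then $\sum_{d=1}^L\|[e^{\cR(a)}]_d\|_{\rm H}^2\le Ka^2$.
\end{lemma}
\begin{proof}
Let $Y=\sum_ka^kp_k/k$ and $\omega=\sum_ka^{2k}/k$. Since $Y^j/j!=\sum_{\ell(\mu)=j}a^{|\mu|}p_\mu/z_\mu$, the powers $Y^j$ are orthogonal and $\|Y^j\|_{\rm H}^2=j!\,\omega^j$. Also $\cR(a)=R(Y)$, where $R(t)=\sum_{\ell\ge1}N^{-(\ell-2)_+/2}t^\ell/\ell!$. For $1\le j\le N$ we have $R(\sqrt j)\le2j$, so the coefficient of $t^j$ in $e^{R(t)}$ is at most $e^{2j}j^{-j/2}$. Only the powers $j\le L$ contribute to degrees up to $L$. The sum is thus at most $\sum_{j\ge1}(e^4\omega)^j$.\qed
\end{proof}

\subsubsection{Main proof}

\emph{Reduction to generating functions.} Let $\varphi_\PP$ and $\varphi_\QQ$ be the formal power series $\EE\exp(\tr\Xi^*X+\tr X^*\Xi)$ under the two laws, and let $F=\varphi_\PP/\varphi_\QQ$. Substitute $\partial/\partial X$ for $\bar\Xi$ and $\partial/\partial\bar X$ for $\Xi$. Taylor's formula gives $\EE f=[\varphi(\partial)f](0)$ under each law, so
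\begin{align*}
\EE_\PP f-\EE_\QQ f=\sum_{\alpha\ne0}F_\alpha\,\EE_\QQ\partial^\alpha f .
\end{align*}
Under $\QQ$ we have $C_N\succeq\frac12I_N$. Hence $X=Z+Z'$ in law, where $Z$ has independent $\mathcal{CN}(0,\frac12)$ entries and is independent of $Z'$. The Hermite expansion in $Z$ reads
\begin{align*}
\Var(f\mid Z')=\sum_{\alpha\ne0}\frac{2^{-|\alpha|}}{\alpha!}\big|\EE[\partial^\alpha f\mid Z']\big|^2 .
\end{align*}
Jensen's inequality and the Cauchy--Schwarz inequality now give
\begin{align}
\label{eq:CS}
|\EE_\PP f-\EE_\QQ f|^2\le\Var_\QQ f\ \sum_{d=1}^L4^d\|F_d\|_{\rm B}^2 .
\end{align}
Here $F_d$ is the part of $F$ of degree $d$ in $\Xi$ and $d$ in $\bar\Xi$. By circular symmetry, $F$ has no other terms.

\emph{The cancellations.} For $w\in\RR^n$, let $V_w=\Xi\diag(w)\Xi^*$, and let $V=\Xi\Xi^*$. Integrating over everything except the labels, we get
\begin{align*}
\varphi_\PP&=\EE_o\big[e^{\tr V-\theta\tr V_o}\,\mathcal Z_{\nu_0}(V_s)\,\mathcal Z_{\nu_1}(V_q)\,\mathcal Z_{\nu_2}(V_o)\,\mathcal Z_T(V_o)\big],\\
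\varphi_\QQ&=e^{\tr V}\mathcal Z_{\nu_1}(\sqrt2\,V).
\end{align*}
For fixed labels, consider the logarithm of the ratio and collect the leading terms given by \eqref{eq:Znu} and \eqref{eq:ZT}. The term $k=1$ of $\mathcal Z_T$ cancels $-\theta\tr V_o$. By \eqref{eq:nu2}, its terms $k\ge3$ cancel those of $\mathcal Z_{\nu_2}$. The semicircle law has no free cumulants beyond the second, and the moment condition says that $\kappa_3(\nu_0)=\kappa_4(\nu_0)=0$. Since $\theta^2/J=2\beta$, the terms $k=2$ add up to
\begin{align*}
\frac1{2N}\sum_{i,j}\big(vs_is_j+vq_iq_j-\beta o_io_j-2v\big)|\xi_i^*\xi_j|^2 .
\end{align*}
This vanishes, because $s_is_j+q_iq_j=2+2o_io_j/b^2$. The only leading terms left are $\kappa_k(\nu_0)N^{1-k}p_k(V_s)/k$ with $k\ge5$, and for these $|\kappa_k(\nu_0)|N^{1-k}\le(KN^{-4/5})^k$. Adding the remainders, we obtain
\begin{align*}
F=\EE_o\big[e^{\Phi(V_s)}e^{\Psi}\big],\qquad\Psi=\Psi_1(V_q)+\Psi_2(V_o)+\Psi_3(V),
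\end{align*}
where the symmetric functions $\Phi$ and $\Psi_i$ do not depend on the labels, and
\begin{align*}
\Phi\ll\cR(KN^{-4/5}),\qquad\Psi_i\ll\cR(K\sqrt v/N).
\end{align*}

\emph{Averaging over the labels.} Write $F_d=\sum_{j=0}^dF_{d,j}$, where $F_{d,j}$ takes degree $j$ from $e^{\Phi(V_s)}$ and degree $d-j$ from $e^\Psi$. The monomial coefficients of $p_\mu(V_w)$ are bounded in modulus by those of $\|w\|_\infty^{|\mu|}p_\mu(V)$. Those of $F_{d,j}$ are therefore bounded by those of $H_{d,j}(V)$, where
\begin{align*}
H_{d,j}=\big[e^{\cR(KN^{-4/5})}\big]_j\,\big[e^{\cR(K\sqrt v/N)}\big]_{d-j}.
\end{align*}

Now expand each $V_w=\sum_iw_i\xi_i\xi_i^*$. Then $F_{d,j}$ becomes a sum over column indices $i_1,\ldots,i_d$. In each term, the labels enter through $s_{i_1}\cdots s_{i_j}$ times a function of $o_{i_{j+1}},\ldots,o_{i_d}$. If one of $i_1,\ldots,i_j$ occurs only once among all $d$ indices, the expectation is zero. In every surviving term, at least $j$ positions thus carry repeated indices, so at most $d-j/2$ distinct columns occur. The Bargmann norm is monotone in the moduli of the coefficients. Lemma~\ref{lem:barg} and homogeneity therefore give
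\begin{align*}
2^d\|F_{d,j}\|_{\rm B}\le(L/n)^{j/4}(KN)^d\|H_{d,j}\|_{\rm H}
\le\big\|[e^{\cR(a_N)}]_j\,[e^{\cR(K\sqrt v)}]_{d-j}\big\|_{\rm H},
\end{align*}
with $a_N=KN^{1/5}(L/n)^{1/4}=O(N^{-1/45})$. This is where $k\ge5$ is needed.

For large $N$ we have $a_N\le\sqrt v$. All coefficients being nonnegative, the last norm is at most $\|[e^{\cR(K\sqrt v)}]_d\|_{\rm H}$. Summing over the $d+1\le2^d$ values of $j$ only changes $K$, so
\begin{align*}
2^d\|F_d\|_{\rm B}\le\big\|[e^{\cR(K\sqrt v)}]_d\big\|_{\rm H}.
\end{align*}
By Lemma~\ref{lem:hall}, the sum in \eqref{eq:CS} is at most $Kv$. This proves \eqref{eq:lowdeg}.\qed

\subsection{Proof of Corollary~\ref{cor:bulk}}
\label{sec:proof_cor}

Let $\nu_0$ be the spectral measure, at the first coordinate vector, of
\begin{align*}
\begin{pmatrix}0&\sqrt v&0\\\sqrt v&0&\sqrt v\\0&\sqrt v&t_0-1\end{pmatrix}.
\end{align*}
Counting closed paths shows that its first five moments are $0$, $v$, $0$, $2v^2$ and $(t_0-1)v^2$. By Weyl's inequality, one eigenvalue $\lambda$ is within $\sqrt{2v}$ of $t_0-1$, and the other two are within $\sqrt{2v}$ of $0$. So Theorem~\ref{th:main} applies, with $\mathcal I$ independent of $v$. The eigenvector for $\lambda$ is $(1,\lambda/\sqrt v,\lambda^2/v-1)$, so $\lambda$ has mass
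\begin{align*}
r=\big(1+\lambda^2/v+(\lambda^2/v-1)^2\big)^{-1}.
\end{align*}
As $\|A_1\|\le2\sqrt v+O(1/N)$, Weyl's inequality gives a.

The matrices $A_0$ and $A_1$ are asymptotically free. The two limiting population spectra therefore share the first four free cumulants $1,2v,0,0$, and their fifth moments differ by $\kappa_5(\nu_0)=(t_0-1)v^2$. Suppose that a polynomial has root mean square error at most $\eta$ under both laws. Then \eqref{eq:lowdeg} gives $|t_0-1|v^2\le(2+K\sqrt v)\eta+o(1)$, which proves b.

For c., consider the subsamples $H$ with $\big||H|-(1-b)n\big|\le n^{2/3}$, and their sample covariance matrices $S_H$. For clean samples of this size, the two populations give limiting sample spectra with different fifth moments \citep{BAI10}. Choose a smooth compactly supported $\phi$ whose integrals against these two spectra differ. Under $\QQ$, $\frac1N\tr\phi(S_H)$ is an $O(1/N)$-Lipschitz function of the underlying standard Gaussian entries. It thus deviates from its mean by a fixed amount with probability $e^{-\Omega(N^2)}$ \citep{GUI00}. By a union bound, w.h.p.\ all these subsamples give a value close to the first integral. Under $\PP$, the legitimate subsample gives w.h.p.\ a value close to the second.\qed

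\subsection{Proofs of Propositions~\ref{prop:lin} and \ref{prop:nl}}
\label{sec:proof_props}

Let $h=\lceil\sqrt n\rceil$ and fix $\varepsilon'\in(\varepsilon,1/2)$.

\begin{lemma}
\label{lem:med}
Let $T$ be a set of $h$ indices containing at most $\varepsilon'h$ outliers. Let $\mathcal M$ be a family of $e^{O(n\log n)}$ Hermitian matrices of norm at most $\log N$, independent of $(z_i)_{i\in T\cap G}$. Then, w.h.p.,
\begin{align*}
\max_{M\in\mathcal M}\Big|\med_{i\in T}u_i^*Mu_i-\langle C_N,M\rangle\Big|\le N^{-1/5}.
\end{align*}
\end{lemma}
\begin{proof}
Fix $M$ and $i\in T\cap G$. Apply Bernstein's inequality to $z_i^*Mz_i$ and to $\|z_i\|^2$. It shows that $u_i^*Mu_i$ deviates from $\langle C_N,M\rangle$ by more than $N^{-1/5}$ with probability at most $4\exp(-N^{3/5}/(K\log^2N))$. If the median deviates, then so do at least $(\frac12-\varepsilon')h$ of these independent variables. This has probability at most $\exp(-N^{11/10}/(K\log^2N))$, and a union bound over $\mathcal M$ concludes.\qed
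\end{proof}

Both estimators draw $T$ uniformly at random, so that w.h.p.\ it contains at most $\varepsilon'h$ outliers. They build a list of candidates from $(u_i)_{i\notin T}$ and truncate the eigenvalues of each candidate to $[0,\log N]$. Truncation is the projection onto a convex set that contains $C_N$ for large $N$, so it does not increase the loss. The output is the candidate that minimizes $\|M\|_N^2-2\med_{i\in T}u_i^*Mu_i$. By Lemma~\ref{lem:med}, its loss is w.h.p.\ within $4N^{-1/5}$ of the best loss in the list. It remains to describe the lists.

\subsubsection{The list for Proposition~\ref{prop:lin}}

Draw a second random set $T'$ of $\lceil\log_2n\rceil$ indices, disjoint from $T$. Let $\mathcal C$ be the cone of matrices $\rho I_N+\sum_{i\notin T\cup T'}w_iu_iu_i^*$ with $\rho,w_i\ge0$. For each nonempty $E\subset T'$, put in the list the projection onto $\mathcal C$ of $P_E=\frac N{|E|}\sum_{l\in E}u_lu_l^*$. This amounts to at most $2n$ nonnegative least squares problems.

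Let $\Gamma_A(M)=2\langle A,M\rangle-\|M\|_N^2$. Projecting $A$ onto a cone means maximizing $\Gamma_A$ on it, and the maximizer satisfies $\|M\|_N^2=\langle A,M\rangle$. Also, since the weights are nonnegative,
\begin{align}
\label{eq:w}
\sum_iw_i^2\le N\|M\|_N^2 .
\end{align}

Take $E=T'\cap G$, so that $|E|\to\infty$ in probability. For $i\notin T\cup T'$, let $e_i=u_i^*(P_E-C_N)u_i$. If $Nu_lu_l^*$ is replaced by $z_lz_l^*$ in $P_E$, then $e_i$ has second moment at most $\|C_N\|^2/|E|$. Since $\max_{l\in E}|N/\|z_l\|^2-1|=o_P(1)$, it follows that $\delta^2=\frac1N\sum_ie_i^2=o_P(1)$. As $\tr(P_E-C_N)=0$, inequality \eqref{eq:w} gives
\begin{align*}
|\langle P_E-C_N,M\rangle|\le\delta\|M\|_N\qquad(M\in\mathcal C).
\end{align*}
The maximizers of $\Gamma_{P_E}$ and $\Gamma_{C_N}$ on $\mathcal C$ therefore have $\|M\|_N\le\|C_N\|+\delta$, and their losses differ by at most $4\delta(\|C_N\|+\delta)$.

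Finally, the matrix $M$ that attains $D_N^{\rm lin}$ has $\|M\|_N\le\|C_N\|$. Deleting its terms indexed by $T\cup T'$ does not increase $\|M\|_N$. By \eqref{eq:w}, it decreases $\langle C_N,M\rangle$ by at most $\|C_N\|^2\sqrt{|T\cup T'|/N}\to0$. The list thus contains a matrix with loss at most $D_N^{\rm lin}+o_P(1)$.\qed

\subsubsection{The list for Proposition~\ref{prop:nl}}

For each set $H$ of indices disjoint from $T$, fix an orthonormal eigenbasis of $\sum_{i\in H}u_iu_i^*$. Put in the list all the matrices that are diagonal in this basis and have eigenvalues in $N^{-1}\mathbb Z\cap[0,\log N]$. There are $e^{O(n\log n)}$ of them.

Let $S'=\frac N{|G|}\sum_{i\in G\setminus T}u_iu_i^*$. Then $S_N-S'=\frac1{|G|}\sum_{i\in G}\delta_iz_iz_i^*$, with $\delta_i=1$ on $T$ and $\delta_i=1-N/\|z_i\|^2$ elsewhere. Hence
\begin{align*}
\|S_N-S'\|_N\le\|S_N\|\Big(\frac1N\sum_{i\in G}\delta_i^2\Big)^{1/2}=O_P(N^{-1/4}).
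\end{align*}
A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant for the Frobenius norm. So $\|\phi(S_N)-\phi(S')\|_N=o_P(1)$, uniformly over $N^{1/5}$-Lipschitz functions $\phi$. After truncation and rounding of its eigenvalues, $\phi(S')$ belongs to the list. Since $D_N^{\rm nl}\le D_N(I_N)$ is bounded, the claim follows.\qed

\subsection{Proof of Theorem~\ref{th:gap}}
\label{sec:proof_gap}

Fix $0<b<\min\{\varepsilon,c/32,1-c\}$, and set
\begin{align*}
y=\frac c{1-b}<1,\qquad\gamma=\frac12(1-\sqrt y)^2,\qquad t_0=\frac\gamma{32}.
\end{align*}
Take the laws of Corollary~\ref{cor:bulk}, and let $\Delta=v^2/12$. Under both laws, $\|C_N-I_N\|_N^2\to2v$ in probability. We first show that, for $v$ small enough, w.h.p.,
\begin{align}
D_N(\hat C)&\ge2v-\big(\tfrac4c+\tfrac1{12}\big)v^2&&\text{under $\QQ$, for any estimator $\hat C$},\label{eq:null}\\
D_N^{\rm nl}&\le2v-\big(\tfrac4c+\tfrac13\big)v^2&&\text{under $\PP$}.\label{eq:planted}
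\end{align}

\emph{Proof of \eqref{eq:null}.} Write $\hat C=I_N+a\hat M$ with $a\ge0$ and $\|\hat M\|_N=1$. Minimizing over $a$ gives
\begin{align*}
D_N(\hat C)\ge\|C_N-I_N\|_N^2-\langle C_N-I_N,\hat M\rangle_+^2 .
\end{align*}
We have $C_N-I_N=U\Lambda U^*$ with $U$ Haar and $\Lambda$ deterministic. A GUE matrix with limiting variance $2v$ can be written $W=U\Lambda'U^*$, where $\Lambda'$ is independent of $U$ and $\|\Lambda-\Lambda'\|_N=o(1)$ with probability at least $1/2$. For fixed $M$ with $\|M\|_N=1$, the variable $\langle W,M\rangle$ is Gaussian with variance $2v/N^2$. Hence, uniformly in $M$, for fixed $t>0$,
\begin{align}
\label{eq:cap}
{\rm Pr}\big(\langle C_N-I_N,M\rangle\ge t\big)\le2\exp\big(-N^2(t-o(1))^2/(4v)\big).
\end{align}

Compare the joint law of $(C_N,X)$ under $\QQ$ with the law under which $X$ is standard Gaussian and independent of $C_N$. The log-likelihood ratio is $\sum_ix_i^*(I_N-C_N^{-1})x_i-n\log\det C_N$. Under $\QQ$, it has mean $-n\log\det C_N$ and variance $O(N^2)$. Since $\tr(C_N-I_N)=0$ and $\|C_N-I_N\|\le4\sqrt v$, it is w.h.p.\ at most $N^2(1+K\sqrt v)v/c$. Under the second law, \eqref{eq:cap} applies to $\hat M$. Changing measure, we get $\QQ(\langle C_N-I_N,\hat M\rangle\ge t)\to0$ as soon as $t^2>(1+K\sqrt v)4v^2/c$. This proves \eqref{eq:null}.

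\emph{Proof of \eqref{eq:planted}.} By the limits of the extreme eigenvalues of a Wishart matrix \citep{BAI10}, w.h.p.\ $\gamma C_N\preceq S_N\preceq4C_N$. For small $v$, $C_N$ has $rN+O(1)$ eigenvalues below $2t_0$, and all the others exceed $1/2$. So $S_N$ has $rN+O(1)$ eigenvalues below $\gamma/4$, and all the others exceed $\gamma/2$. The spectral projector $\Pi$ of the first group is therefore a fixed Lipschitz function of $S_N$. Moreover,
\begin{align*}
\Pi C_N\Pi\preceq\gamma^{-1}\Pi S_N\Pi\preceq\tfrac14\Pi .
\end{align*}

Consider $\phi(S_N)=I_N+a(S_N-I_N)-\frac12\Pi$ with $a=2v/(2v+y)$. In probability, $\langle C_N-I_N,S_N-I_N\rangle\to2v$ and $\|S_N-I_N\|_N^2\to2v+y$. Expanding the square,
\begin{align*}
2v-D_N(\phi(S_N))&=\frac{4v^2}{2v+y}-\langle C_N-I_N,\Pi\rangle-\frac r4+a\langle S_N-I_N,\Pi\rangle+o_P(1)\\
&\ge\frac{4v^2}{2v+y}+\frac r2-ar+o_P(1).
\end{align*}
For small $v$ we have $r\ge v^2$, and $4/y=4(1-b)/c\ge4/c-1/8$. The last expression is thus at least $(4/c+3/8-Kv)v^2+o_P(1)$. This proves \eqref{eq:planted}.

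\emph{Proof of a.} Compute $\hat C$ from the first $n$ samples and truncate its eigenvalues to $[0,2]$, which does not increase the loss. Let $T$ index the $\lceil\sqrt n\rceil$ additional samples, and set
\begin{align*}
\hat D=\|\hat C\|_N^2-2\med_{i\in T}u_i^*\hat Cu_i+1+2v .
\end{align*}
By Lemma~\ref{lem:med}, $\hat D=D_N(\hat C)+o_P(1)$ under both laws. Decide for $\PP$ when $\hat D<2v-(\frac4c+\frac16)v^2$. By \eqref{eq:null} and \eqref{eq:planted}, both error probabilities vanish.

\emph{Proof of b.} Let $m$ and $m'$ be the limits of $\|\hat C\|_N^2$ and $\langle C_N,\hat C\rangle$ under $\QQ$. Applying \eqref{eq:lowdeg} to the polynomial $\|\hat C\|_N^2$ gives $\EE_\PP\|\hat C\|_N^2\to m$.

Now add one more sample $x$, and consider $\psi=(\frac1Nx^*\hat Cx-m')^2$. For large $N$, this polynomial has degree at most $N^{1/9}$. The fourth moment bound for Gaussian quadratic forms gives
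\begin{align*}
\EE_\QQ\psi^2\le K\,\EE_\QQ\big(\langle C_N,\hat C\rangle-m'\big)^4+KN^{-2}\EE_\QQ\|\hat C\|_N^4\to0 .
\end{align*}
By \eqref{eq:lowdeg} with $n+1$ samples, $\EE_\PP\psi\to0$. Under $\PP$, the sample $x$ is legitimate with probability $1-b$, independently of $(C_N,\hat C)$. Jensen's inequality therefore gives
\begin{align*}
(1-b)\,\EE_\PP\big(\langle C_N,\hat C\rangle-m'\big)^2\le\EE_\PP\psi\to0 .
\end{align*}
Hence $\EE_\PP D_N(\hat C)\to m-2m'+1+2v$, which is also the limit of the loss under $\QQ$. This limit is bounded below by \eqref{eq:null}. Since $D_N^{\rm nl}$ is bounded, comparison with \eqref{eq:planted} completes the proof.\qed

\end{document}
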